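\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Conj}{\mathrm{Conj}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Def}{Definition}

\title{Normal Forms and Moduli of the 3D-Contact Sub-Riemannian Conjugate Locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study, up to diffeomorphism, the germ at its base point of the conjugate locus of a smooth 3D-contact sub-Riemannian structure. We give the complete list of normal forms of the four-cusp semi-caustics. At a generic point of a generic structure, the two semi-caustics are diffeomorphic to each other and have exactly two moduli, which we compute. At every point of a generic structure, each semi-caustic is finitely determined, whereas their union has infinitely many moduli. Under a nondegeneracy condition on the 6-jet, and once a sufficiently high jet is fixed, one formal power series in one variable is a complete invariant of this union.
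\end{abstract}

\section{Introduction}

In a contact sub-Riemannian manifold, the conjugate locus of a point, or \emph{caustic}, accumulates at that point. In dimension three it consists of two \emph{semi-caustics} $\Conj_+$ and $\Conj_-$, one on each side of the contact plane. Their generic shape was found in \cite{A1,A2,CGK}: they have four cuspidal edges outside a curve $\Ccal$, and six along $\Ccal$. The arrangements of their cusps and self-intersections were classified in \cite{ACG} for one semi-caustic and in \cite{BGR} for the pair, where the two halves were found to be independent at that level. Higher dimensions are considered in \cite{S}.

These classifications concern plane sections of the caustic. The classification of the germs themselves up to diffeomorphism was taken up in \cite{ACGZ}. It is shown there that the generic caustic, although stable away from its base point, has moduli at that point, and the first modulus is interpreted geometrically. To our knowledge, no normal form was known, nor whether the number of moduli is finite. We answer both questions, and the answer for one half differs from the answer for the pair.

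We work in the normal coordinates $(z,w)\in\C\times\R$ recalled in Section~\ref{s2}, in which the structure is described by two functions $\beta,\gamma$. We write $\gamma_d\in\C$ for the coefficient of $z^d$ in the Taylor series of $\gamma$ in $(z,\bar z,w)$. The curve $\Ccal$ is the set of base points at which $\gamma_2=0$. To a smooth real germ $f$ of the variable $u=|u|e^{i\varphi}\in\C$ we attach the germ of surface
\[
V(f)=\big\{\big(u\,(f+i\partial_\varphi f),\,|u|^2\big)\big\}\subset\C\times\R .
\]
Two germs of sets are \emph{diffeomorphic} if a germ of $C^\infty$ diffeomorphism of the ambient space maps one onto the other.

\begin{thm}[Main result]\label{main}
Let $M$ be a smooth 3-manifold. There is an open and dense set of contact sub-Riemannian structures on $M$, for the Whitney topology, for which the following holds at every base point.
\begin{enumerate}
\item[(i)] Each semi-caustic is finitely determined. That is, for some $N$ it is diffeomorphic to the corresponding semi-caustic of any structure with the same $N$-jet. It is also diffeomorphic to $V(f)$ for a polynomial $f$.
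\item[(ii)] Suppose that $\gamma_2\neq0$ and $\im I_3\neq0$, where $I_3=\gamma_3^2/\gamma_2^3$ and $I_4=\gamma_4/\gamma_2^2$. Then both semi-caustics are diffeomorphic to $V\big(\re(u^2+e^{i\theta}u^3+\mu u^4)\big)$, where $\theta\in[0,\pi/4)$ and $\mu\in\R$ are given by
\begin{equation}\label{moduli}
\tan2\theta=\left|\frac{\re I_3}{\im I_3}\right|,\qquad \mu=\frac{64}{75}\,\frac{\im I_4}{\im I_3}\,\cos2\theta .
\end{equation}
Distinct pairs $(\theta,\mu)$ give non-diffeomorphic germs.
\item[(iii)] The full caustic has infinitely many moduli. For every $N$, there is a family of germs of structures with the given $N$-jet, indexed by $\C^{\mathbb N}$, in which each diffeomorphism class of full caustics occurs only finitely many times.
\item[(iv)] Suppose that $\gamma_2\ne0$ and that $\gamma_2,\dots,\gamma_6$ satisfy condition \textup{(R)} of Definition~\ref{defe}. Then there is an $N$ such that a structure with the same $N$-jet has a diffeomorphic full caustic if and only if it has the same cross-ratio series $e\in\C[[m]]$, in the sense of that definition.
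\end{enumerate}
\end{thm}

The condition in (ii) fails on a set of jets of codimension one, and (R) fails on a set of codimension two. Genericity is used only to ensure that, at each point, either $\gamma_2\neq0$ or the explicit condition (H) of Section~\ref{s2} holds. For four-cusp semi-caustics we obtain a complete list with no further assumption.

\begin{thm}[Four-cusp semi-caustics]\label{list}
If $\gamma_2\neq0$, each semi-caustic is diffeomorphic to $V(f)$ for exactly one $f$ in the following list. This $f$ depends only on the $6$-jet of the structure, and every $f$ in the list occurs.
\[
\begin{array}{lll}
\textup{(a)}&\re(u^2+e^{i\theta}u^3+\mu u^4), & 0\le\theta<\pi/4,\ \mu\in\R,\quad\text{or}\quad\theta=\pi/4,\ \mu>0;\\[2pt]
\textup{(b)}&\re(u^2+e^{i\pi/4}u^3)+\mu|u|^6, & \mu\ge0;\\[2pt]
\textup{(c)}&\re(u^2+u^4)+\mu\im u^6, & \mu\ge0;\\[2pt]
\textup{(d)}&\re u^2+\cos\theta\,|u|^6+\sin\theta\,\im u^6,\quad & 0\le\theta\le\pi/2;\\[2pt]
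\textup{(e)}&\re u^2.&
\end{array}
\]
\end{thm}

The contrast between (i) and (iii) has a geometric explanation. We show that each semi-caustic is the image of a smooth map germ $(\R^2,0)\to(\R^3,0)$. Its formal complexification contains the two isotropic lines $\{w=0,\ z\bar z=0\}$, and three of its sheets pass through each line (four on $\Ccal$). Three planes through a line have no invariant. Four have one cross-ratio, which can be absorbed by reparametrizing the line. But the upper and lower halves pass through the \emph{same} lines, and the cross-ratios of six or eight planes give functional moduli. These couple the two halves in a way that the symbols of \cite{BGR} do not detect.

Several ingredients are classical. The sections of $V(f)$ are hedgehogs, that is, envelopes of lines given by a support function \cite{LLR}. Cross-ratios of sheets were used as smooth invariants by Whitney \cite{Wh}. Our determinacy arguments adapt Mather's homotopy method and the Mather--Gaffney criterion, for which we refer to \cite{Wall}. We do not give a list of normal forms along $\Ccal$, we do not bound $N$ in (iv) or along $\Ccal$, and we do not determine the exact set of series $e$ that occur.

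\section{3D-Contact structures and a smooth parametrization of their conjugate locus}\label{s2}

We refer to \cite{ABB} for the basic notions, and we use the following result.

\begin{thm}[Normal form, \cite{CGK,ACG}]
Every germ of 3D-contact sub-Riemannian structure has, in suitable coordinates $(z=x+iy,w)$, an orthonormal frame
\[
X_1=\partial_x+y\beta\,(y\partial_x-x\partial_y)+\tfrac y2(1+\gamma)\partial_w,\qquad
X_2=\partial_y-x\beta\,(y\partial_x-x\partial_y)-\tfrac x2(1+\gamma)\partial_w,
\]
where $\beta,\gamma,\partial_x\gamma,\partial_y\gamma$ vanish on the $w$-axis. These coordinates are unique up to rotations of $z$ and the reflection $(z,w)\mapsto(\bar z,-w)$.
\end{thm}

The coefficient of $z^j\bar z^kw^l$ is given the \emph{weight} $j+k+2l$ in $\gamma$, and $j+k+2l+2$ in $\beta$. The \emph{$N$-jet} of the structure is the list of coefficients of weight at most $N$. In the notation of \cite{BGR}, we have $2\gamma_2=c_0-c_2+ic_1$, $2\gamma_3=c_{31}+ic_{32}$ and $2\gamma_4=c_{442}-ic_{443}$.

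We write covectors as $(p,r)$ with $p=p_x+ip_y$, and $\Exp$ for the time-one exponential map at the origin. The germ $\Conj_\pm$ consists of the origin and of the first conjugate points of the unit speed geodesics with $\pm r$ large. Their first conjugate time is $2\pi/|r|+O(|r|^{-3})$, see \cite{A2,CGK}. When describing subsets of $M$, we use $w/\pi$ as last coordinate and still call it $w$.

\begin{Def}
A diffeomorphism germ is \emph{admissible} if it has the form $(zU_1+wU_2,\ wU_3+|z|^2U_4)$ with $U_1,U_2$ smooth and complex, $U_3,U_4$ smooth and real, $U_2(0)=0$ and $U_3(0)>0$.
\end{Def}

\begin{prop}[Smooth parametrization]\label{param}
There are smooth real germs $f^\pm=O(|u|^2)$ such that $\Conj_\pm=\pm V(f^\pm)$. The same holds for $\Phi(\Conj_\pm)$ when $\Phi$ is admissible, and the two parametrizations correspond through $\Phi$ and a diffeomorphism of the $u$-plane.
\end{prop}

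\begin{proof}
The Hamiltonian is $H=\frac12|h|^2$, where $h=p-iz\Omega$ and $\Omega=\beta\im(z\bar p)+\frac r2(1+\gamma)$. The functions $h$, $\partial_{\bar p}h$ and $\partial_{\bar z}h$ lie in the ideal of complex-valued smooth functions generated by $z$ and $p$. Hence so do $\dot z=2\partial_{\bar p}H$ and $\dot p=-2\partial_{\bar z}H$. Along geodesics issued from the origin, $(z,p)$ therefore solves a complex linear system with coefficients smooth in the initial data, and equals $p(0)$ times a smooth function. Since $\partial_rH=\re(-iz\bar h)\,\partial_r\Omega$, we get
\begin{equation}\label{exp}
\Exp(p,r)=\big(p\,Z(p,r),\ |p|^2\,W(p,r)\big)
\end{equation}
with $Z,W$ smooth. At $p=0$ these take their Heisenberg values. In particular $Z(0,r)=(1-e^{-ir})/(ir)$, and at $(0,\varrho)$ with $\varrho=\pm2\pi$ we have $Z=0$, $Z_r\neq0$ and $W=\pm1/4\pi^2$.

Near $(0,\varrho)$, take $p\sqrt{|W|}$ as new variable $p$, so that $w=\pm|p|^2$. The form \eqref{exp} is preserved, with a new $Z$. For $p\neq0$, the critical points are the zeros of $\im\big(\overline{Z_r}(iZ+\partial_{\arg p}Z)\big)$. This smooth function vanishes at $(0,\varrho)$, where its $r$-derivative is $|Z_r|^2$. Its zero set is thus a smooth graph $r=r(p)$. By the estimate on the conjugate time, $\Conj_\pm$ is the image of this graph.

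On the graph, put $u=-ipZ_r/|Z_r|$. This is a smooth coordinate with $|u|=|p|$, and $z=u(f+ik)$ with $f,k$ smooth and real. Along a circle $|u|=\text{const}$, the derivative of $z$ is a real multiple of $pZ_r$, hence of $iu$. This says that $k=\partial_\varphi f$. We set $f^\pm=\pm f$. The estimate $f^\pm=O(|u|^2)$ follows from Proposition~\ref{taylor}(i) below, as there are no coefficients of weight less than $2$.

If $\Phi$ is admissible, then $\Phi\circ\Exp$ has the same critical points and again has the form \eqref{exp}, with $Z=0$, $Z_r\ne0$ and $\pm W>0$ at $(0,\varrho)$. The same argument applies, and $z=O(|u|^3)$ still holds.
\end{proof}

From now on $v=\bar u$, and $f_d$ is the homogeneous part of degree $d$ of the Taylor series of $f$ in $(u,v)$. We write $a_d$ for the coefficient of $u^d$.

\begin{prop}[Taylor coefficients]\label{taylor}\leavevmode
\begin{enumerate}
\item[(i)] The coefficients of $f^\pm_d$ are polynomials of weight $d$ in those of $(\beta,\gamma)$, equivariant under rotations.
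\item[(ii)] For $j+k=d$, the coefficient of $z^j\bar z^k$ in $\gamma$ enters both $f_d^+$ and $f^-_d$ multiplied by
\[
\frac{\pi(d+2)}{2i}\left[\binom d{k+1}-\binom d{k-1}\right]u^jv^k .
\]
\item[(iii)] We have $a_d^\pm=-\frac{\pi i}2d(d+2)\gamma_d+(\text{a polynomial in }\gamma_2,\dots,\gamma_{d-2})$. The coefficient of $uv$ in $f^\pm$ vanishes, and that of $u^2v^2$ is a universal multiple of $|\gamma_2|^2$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The coefficients are obtained by successive integrations and by the implicit function theorem, so they are polynomial. The construction commutes with rotations. The dilation $(z,w)\mapsto(\lambda z,\lambda^2w)$ multiplies the coefficients of weight $d$ by $\lambda^d$ and replaces $f(u)$ by $f(\lambda u)$. Finally $f=0$ for the Heisenberg group.

(ii) By (i), it suffices to take $\beta=0$ and $\gamma(z)$ homogeneous of degree $d$, and to work to first order in $\gamma$. Then $r$ is constant and $\ddot z=-ir(1+\frac{d+2}2\gamma)\dot z$. The unperturbed geodesic is $z(t)=u(1-\omega)$, with $u=p/(i\varrho)$ and $\omega=e^{-i\varrho t}$. To first order,
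\[
\frac{z(1)}u=i(r-\varrho)+i\varrho\,\frac{d+2}2\int_0^1(1-\omega)\,\gamma\big(u(1-\omega)\big)\,dt .
\]
Taking real parts gives $f^\pm=\pi(d+2)\int_0^1\im\omega\cdot\gamma(u(1-\omega))\,dt$. The formula follows from the identity $(1-\omega)^j(1-\bar\omega)^k=(-\omega)^{-k}(1-\omega)^d$.

(iii) The only monomials of weight $d$ that rotate like $a_d$ are products of the $\gamma_j$. This gives the first claim. For the others, it suffices by (i) to show that $f^\pm=0$ when $\beta,\gamma$ are rotation invariant. In that case $f^\pm$ is radial, so $z=\pm uf^\pm$ at the conjugate point. The angular momentum $\im(\bar zp)$ vanishes along the geodesic, and the final value of $p$ is $i\varrho u+o(u)$. Hence $f^\pm=0$.
\end{proof}

In particular $f_2^+=f_2^-=a_2u^2+\bar a_2v^2$ and $a_3^+=a_3^-$. If $\gamma_2=0$, then also $a_4^+=a_4^-=-12\pi i\gamma_4$. Along $\Ccal$ we use the following condition.
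\begin{enumerate}
\item[(H)] $\gamma_2=0$, $\gamma_3\gamma_4\neq0$, and for each sign, no multiple complex linear factor of $f_4^\pm$ divides $(a_3u^3+\bar a_3v^3)f_6^\pm$.
\end{enumerate}

\begin{lem}[Genericity]\label{generic}
For an open and dense set of structures, every point satisfies $\gamma_2\ne0$ or \textup{(H)}.
\end{lem}

\begin{proof}
We check that (H) fails in codimension at least two inside $\{\gamma_2=0\}$. This is clear for $\gamma_3\gamma_4=0$. The discriminant of $f_4^\pm$ is nonzero when $\gamma_4$ is large compared with the other coefficients. Once $f_4^\pm$ is given, having a common factor with $f_6^\pm$ is a further nontrivial condition on $\gamma_6$. Lastly, the roots of $a_3u^3+\bar a_3v^3$ are real directions, and requiring one of them to be a double root of $f_4^\pm$ determines $\gamma_4$ from the other coefficients. So the bad $6$-jets lie in a closed semialgebraic set of codimension at least four. We conclude by transversality, as in \cite[Section 3.3]{ACG}.
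\end{proof}

\section{Action of diffeomorphisms on the conjugate locus}\label{s3}

In this section $f$ has \emph{order} $n\in\{2,3\}$. This means that either $f_2=a_2u^2+\bar a_2v^2\neq0$, or $f_2=0$ and $a_3\neq0$. Let $\sigma=\pm1$, $E=u\partial_u+v\partial_v$ and $\partial_\varphi=i(u\partial_u-v\partial_v)$. We set
\[
P=f+if_\varphi,\qquad R=f+f_{\varphi\varphi},\qquad F=\sigma\,(uP,\,uv),\qquad \tau=\frac{z\bar z}w\circ F=\sigma P\bar P .
\]
Then $F$ parametrizes $\sigma V(f)$, and $F_\varphi=\sigma R\,(iu,0)$. The covector
\[
\nu=\re(v\,dz)-\tfrac12(f+Ef)\,dw
\]
annihilates $F_\varphi$ and $EF$. We identify functions on the target with their pull-backs by $F$. For a \emph{pair} $(f^+,f^-)$, the source is the disjoint union of two planes, with $\sigma=+1$ on the first and $\sigma=-1$ on the second.

Let $\Ocal=\C[[u,v]]$, or a product of two copies for a pair, and let $\Rcal=\C[[z,\bar z,w]]$. On $v=0$ we have $\bar z=w=0$ and $z=\sigma(1-n)a_nu^{n+1}+\cdots$. So $\Ocal$ is a finite $\Rcal$-module, and each half of $F$ covers $n+1$ times each of the formal lines
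\[
L=\{\bar z=w=0\},\qquad \bar L=\{z=w=0\}.
\]

Let $\Theta$ be the module of vector fields generated by
\[
w\partial_x,\quad w\partial_y,\quad w\partial_w,\quad |z|^2\partial_w,\quad x\partial_x+y\partial_y,\quad x\partial_y-y\partial_x .
\]
Its formal completion consists of the fields preserving the ideal $(w,z\bar z)$ of $L\cup\bar L$. For $\xi\in\Theta$ we put $\xi\cdot f=\nu(\xi\circ F)/w$. The six generators give
\begin{equation}\label{gens}
\re u,\quad\im u,\quad-\tfrac12(f+Ef),\quad-\tfrac12\tau(f+Ef),\quad f,\quad-f_\varphi .
\end{equation}
We denote by $T\subset\Ocal$ the $\Rcal$-module generated by their Taylor series.

\begin{lem}[Homotopy]\label{homotopy}
Suppose that $\partial_tf_t=\xi_t\cdot f_t$ with $\xi_t\in\Theta$. Then the flow $\Phi_t$ of $\xi_t$ satisfies $\Phi_t\circ F_0=F_t\circ\psi_t$ for some diffeomorphisms $\psi_t$ of the source. The same holds for formal series.
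\end{lem}

\begin{proof}
The function $\rho=dw(\xi)/w$ is smooth on the source. The vector $Y=\partial_tF+\frac\rho2EF-\xi\circ F$ has no $w$-component and satisfies $\nu(Y)=0$. So $Y=k\,(iu,0)$ for $u\ne0$, with $k$ real. The vectors $\partial_tF_\varphi$, $EF_\varphi$ and $EF$ are annihilated by $\nu$. Therefore
\[
-|u|^2k=\nu(Y_\varphi)=-\sigma R\,\nu\big(D\xi\,(iu,0)\big),
\]
that is, $Y=\vartheta F_\varphi$ with $\vartheta=\nu(D\xi\,(iu,0))/|u|^2$. For the six generators, $\vartheta$ equals $0,\,0,\,0,\,-\sigma f_\varphi(f+Ef),\,0,\,-1$. As $\nu(\xi)$ is divisible by $|u|^2$, Leibniz's rule shows that $\vartheta$ is smooth for every $\xi\in\Theta$. We take for $\psi_t$ the flow of $\frac\rho2E-\vartheta\partial_\varphi$. The resulting identity $Y=\vartheta F_\varphi$ passes to Taylor series, hence to all formal series by Borel's lemma.
\end{proof}

\begin{lem}[Determinacy]\label{det}\leavevmode
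\begin{enumerate}
\item[(i)] If $T$ has finite codimension, there is an $N$ such that $V(f')$ and $V(f)$ are diffeomorphic whenever $f'-f=O(|u|^N)$.
\item[(ii)] For a pair, if $T+\tau T$ has finite codimension, there is an $N$ such that the images of $F'$ and $F$ are diffeomorphic whenever $(f'-f)/|u|^2$ is smooth and $O(|u|^N)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $f_t=f+t(f'-f)$ and $t_0\in[0,1]$. Let $\mathcal E$ be the ring of smooth germs in $(u,t)$ at $(0,t_0)$, taken twice for a pair. By Malgrange's preparation theorem \cite{Mal}, it is a finite module over the germs in $(x,y,w,t)$, acting through $(F_t,t)$. Let $T_t$ be the submodule generated by the functions \eqref{gens} for $f_t$, together with their products by $\tau$ in case (ii).

Put $\mathfrak n=(x,y,w)$. For large $N$, the ideal $\Jcal=\mathfrak n\mathcal E$ does not depend on $f'$ and contains all monomials in $u$ of high degree. Choose $l$ such that the $l$-th power of the corresponding ideal of $\Ocal$ lies in $T$, respectively in $T+\tau T$. For large $N$, the map $F_t$ and the generators of $T_t$ are independent of $t$ modulo $\Jcal^{l+1}$. Hence $\Jcal^l\subset T_t+\mathfrak n\Jcal^l$, and Nakayama's lemma gives $\Jcal^l\subset T_t$.

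In case (i) we get $\partial_tf_t\in T_t$ for large $N$. In case (ii) we get $\partial_tf_t\in wT_t$, and $wT_t$ is the image of $w\Theta+|z|^2\Theta$. In both cases Lemma~\ref{homotopy} applies near $t_0$, and we conclude by compactness of $[0,1]$.
\end{proof}

To test finite codimension we use the field $K$ of formal complex Puiseux series. An element of $K$ is \emph{small} if it is zero or has positive order, and $k\sim k'$ means that $k/k'-1$ is small. A small point $\bx\in K^3$ defines a morphism $\Rcal\to K$. The algebra $\Ocal_\bx=\Ocal\otimes_\Rcal K$ is the product of the local algebras at the small solutions of $F(\bu)=\bx$. By curve selection, a submodule of $\Ocal$ has finite codimension if and only if it spans $\Ocal_\bx$ for every small $\bx\neq0$.

\begin{lem}[Fibres away from the isotropic lines]\label{fibres}
Let $\bx$ be small with $w\ne0$. Then $u$ and $v$ span $\Ocal_\bx$ in each of the following cases: a germ of order $2$; a pair of order $2$ with $f_2^+=f_2^-$; one of the germs $f^\pm$ under \textup{(H)}.
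\end{lem}

\begin{proof}
After a linear change of coordinates, and a translation $z\mapsto z+cw^2$ if $n=3$, we may assume that $f_n=u^n+v^n$. The leading form $(1-n^2)f_n$ of $R$ has simple factors, so $R$ and $R_\varphi$ have no common small zero other than $0$. The local algebra at a solution $\bu$ thus has dimension one if $R(\bu)\neq0$, and has basis $u,v$ otherwise. It remains to prove:
\begin{quote}
A fibre has at most two points. If it has two, then $R\ne0$ at both, and their ratios $u/v$ differ.
\end{quote}

\emph{Reduction.} Divide the points of the fibre by a coordinate of least order and keep the constant terms. The resulting \emph{reductions} $\bu_0\in\C^2$ all have the same image under the model map $(z,\bar z,w,\tau)$ built from $f_n$. This map vanishes only at $0$, so no reduction is zero.

Distinct points of the fibre have distinct reductions. This is clear where the model is an immersion, which is the case unless $f_n(\bu_0)=0$. If $f_n(\bu_0)=0$, then $R$ has a simple zero $\varphi_1$ near $\bu_0$ on the level curve of $w$. After rescaling, the tangential and normal components of $F(\varphi_1+\delta)-F(\varphi_1)$ are $\delta^2$ and $\delta^3$ times units. Their ratio is injective in the small variable $\delta$.

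\emph{Order $2$.} It suffices to treat a pair. If $\bu_0=(u_0,0)$, then $\tau/z=3u_0$ and $z=-\sigma u_0^3$ determine $(\bu_0,\sigma)$. The case $\bu_0=(0,v_0)$ is symmetric.

Now let $u_0v_0\neq0$. In suitable linear coordinates the model is $(s^3,t^3,\sigma(s^2+t^2))$, and $f_2$ is a multiple of $st$. Any point in the fibre of $(s,t,\sigma)$ has the form $(\omega s,\omega't,\sigma\sigma')$, where $\omega^3=\omega'^3=\sigma'^2=1$ and
\[
\sigma'\omega^2s^2+\sigma'\omega'^2t^2=s^2+t^2\neq0 .
\]
If $st=0$, there is only one such point. Otherwise the point is determined by $\sigma'\omega^2s^2$, which lies on the two circles $|X|=|s|^2$ and $|X-s^2-t^2|=|t|^2$. So there are at most two points. Equal ratios would give $\omega=\omega'$, then $\sigma'\omega^2=1$, and the points would coincide. The claim holds for the reductions, hence for the fibre.

\emph{Order $3$.} The model determines $\bu_0$ up to sign. Indeed, $\tau/z=4u_0^2$ on $v=0$. On $uv=1$, taking $\sigma=1$ and $X=u^2$, we have $z=4/X-2X^2$ and $\bar z=4X-2/X^2$. If $X\neq X'$ had the same image, we would get $X+X'=-2/(XX')=-2(XX')^2$. This forces $(XX')^3=1$ and $(X-X')^2=0$. So a fibre has at most two points $\bu,\bu'$, with opposite reductions.

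Let $f^{\rm ev}=f_4+f_6+\cdots$ be the even part of $f$. If the two ratios agree, then $\bu'=-\bu$, and $f^{\rm ev}=f^{\rm ev}_\varphi=0$ at $\bu$. This is impossible if $u_0v_0=0$, because $a_4\ne0$. Otherwise write $\bu=(he^{i\varphi},he^{-i\varphi})$ with $\varphi-\varphi_0$ small and $\varphi_0\in\C$, and write $f_d=h^dG_d(\varphi)$. Then $\varphi_0$ is a root of $G_4$ of multiplicity $k\ge2$, and $G_6(\varphi_0)\neq0$ by (H). From $f^{\rm ev}=0$, the element $(\varphi-\varphi_0)^k$ has the order of $h^2$. But then $G_4'(\varphi)$ dominates $h^2$, so $f^{\rm ev}_\varphi\neq0$, a contradiction.

Suppose finally that $R(\bu)=0$. The angle of $\bu$ is then $\varphi_1=\varphi_0+O(h)$, where $G_3(\varphi_0)=0$. Let $\varphi_2=\varphi_1+\delta$ be the angle of $-\bu'$, and put $c=R_\varphi(\bu)/h^3$, which is a unit. Decompose the equation $F(\bu)=F(\bu')$ along the directions $e^{i\varphi_2}$ and $ie^{i\varphi_2}$. Using $F_\varphi=\sigma R\,(iu,0)$, we obtain
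\[
\tfrac c6\,\delta^3(1+\text{small})=2h\big(G_4(\varphi_2)+O(h^2)\big),\qquad
\tfrac c2\,\delta^2(1+\text{small})=2h\big(G_4'(\varphi_2)+O(h^2)\big).
\]
The second equation gives $\delta^2=O(h)$, and then the first gives $G_4(\varphi_0)=0$. By (H), $g=G_4'(\varphi_0)$ is nonzero. So $c\delta^2\sim4gh$ by the second equation. It follows that $G_4(\varphi_2)\sim g\delta$, and the first equation gives $c\delta^2\sim12gh$. This is a contradiction.
\end{proof}

\begin{lem}[From sets to parametrizations]\label{lift}
Let $f,f'$ be single germs as in Lemma~\ref{fibres}, and let $\Phi$ be a diffeomorphism germ with $\Phi(V(f))=V(f')$. Then, at the level of Taylor series, $\Phi\circ F=F'\circ\psi$ for a formal diffeomorphism $\psi$, and $\Phi$ preserves $L\cup\bar L$. The linear part of $\Phi$ is $(\lambda z,\lambda'w)$ or $(\lambda\bar z,\lambda'w)$, with $\lambda\in\C^*$ and $\lambda'>0$.
\end{lem}

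\begin{proof}
Let $k$ be a smooth function with $k\circ F'$ flat at $0$. Since $\Phi(F(u))=F'(u')$ with $|u'|=O(|u|)$, the function $k\circ\Phi\circ F$ is flat too. By symmetry and Borel's lemma, $\Phi$ identifies the images of the two morphisms $\Rcal\to\Ocal$.

We claim that $\Ocal$ is the normalization of each image. By Lemma~\ref{fibres}, the module $\Ocal/(\Rcal u+\Rcal v)$ is killed by a power of $w$. So $u,v$ span the fraction field of $\Ocal$ over that of the image. If $\Xi$ is a reduced equation of the image, then $d\Xi\circ F$ is a nonzero multiple of $\nu$. Hence $u/v=\Xi_{\bar z}/\Xi_z$ belongs to the smaller field, and the two fields coincide. This proves the claim, and $\Phi$ lifts to $\psi$.

The nonzero small points of $L\cup\bar L$ are exactly those with $\dim\Ocal_\bx\geq3$, so $\Phi$ preserves $L\cup\bar L$. Its linear part also preserves the positive $w$-axis, which is the tangent cone of both sets.
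\end{proof}

\begin{Def}[Slope curve]
The \emph{slope curve} of $F$ is the formal plane curve $\Gamma$ given by $(z,m)$ on $v=0$, where $m=\bar z/w=\bar P/u$:
\begin{equation}\label{slope}
z=\sigma\sum_d(1-d)\,a_du^{d+1},\qquad m=\sum_d(1+d)\,a_du^{d-1}.
\end{equation}
\end{Def}

The values of $m$ over a given $z$ are the slopes of the sheets passing through that point of $L$. We note three consequences of the definition.

First, a formal diffeomorphism preserving $L$, $\bar L$ and the direction of the $w$-axis acts on slope curves through the group $\Gcal$ of transformations
\[
(z,m)\mapsto\Big(\zeta(z),\ \frac{A(z)m+B(z)}{C(z)m+1}\Big),\qquad \zeta,A,B,C\in\C[[z]],\quad\zeta(0)=B(0)=0,\quad\zeta'(0)A(0)\neq0 .
\]

Second, $m':=dm/dz=-\sigma/u^2$. On $v=0$ we have $\bar P=f+Ef=um$, $P=-zum'$ and $\tau=zm$. For small $\bx\in L\setminus\{0\}$, the algebra $\Ocal_\bx$ is the algebra of functions on the sheets through $\bx$, and
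\begin{equation}\label{span}
T\ \text{ spans }\ u\,\langle1,m,m^2,m'\rangle,\qquad T+\tau T\ \text{ spans }\ u\,\langle1,m,m^2,m^3,m',mm'\rangle .
\end{equation}
By the chain rule, the dimensions of these spaces are invariant under $\Gcal$.

Third, let $d>n$. Adding $\kappa$ to $a_d$, while keeping the lower coefficients fixed, changes $\Gamma$ by
\begin{equation}\label{vary}
2\sigma\kappa\,u^{d+1}+\cdots\ \text{ in $z$ at fixed $m$,}\qquad\text{or equivalently}\qquad 2\kappa\,u^{d-1}+\cdots\ \text{ in $m$ at fixed $z$}.
\end{equation}

\section{Normal forms of the semi conjugate loci}

In this section we prove Theorem~\ref{list} and parts (i) and (ii) of Theorem~\ref{main}. Except where the two halves are compared, we may take $\sigma=1$.

\begin{proof}[Proof of Theorem~\ref{list}]
\emph{Step 1: the group.} Linear maps as in Lemma~\ref{lift} replace $f$ by $cf(\lambda u)$ or $cf(\lambda\bar u)$, with $c\in\R^*$ and $\lambda\in\C^*$. So we may assume that $f_2=u^2+v^2$. This normalization is preserved by
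\begin{equation}\label{linear}
f\mapsto\lambda^{-2}f(\lambda u)\quad(\lambda^2\in\R^*),\qquad f\mapsto f(\bar u).
\end{equation}
The image determines the formal series $f$. Indeed, if $F=F'\circ\psi$, then $\psi$ preserves $uv$ and $u/v=-z_\varphi/\bar z_\varphi$, so $\psi=\pm\mathrm{id}$, and the sign is fixed by $f_2$.

Let $G$ be the group of real formal diffeomorphisms that are tangent to the identity and preserve $(w,z\bar z)$. Taking logarithms, its elements are the $\exp\xi$ with $\xi\in\Theta$ formal and of zero $1$-jet. For such $\xi$, the term $(\xi\cdot f)_d$ vanishes for $d\le2$, and in general depends only on the $(d-1)$-jet of $f$. So $\partial_tf=\xi\cdot f$ has a formal solution, polynomial in $t$ in each degree. By Lemma~\ref{homotopy}, this defines an action of $G$ on the series $f$. By Lemma~\ref{lift}, diffeomorphic surfaces give series that are equivalent under $G$ and \eqref{linear}.

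\emph{Step 2: the tangent space.} Put $f^\sharp=Ef-2f=f_3+2f_4+\cdots$. The series $\xi\cdot f$ above are the real elements of
\[
T^+=(z,\bar z,w)\,\{u,v,P,\bar P,f^\sharp\}+\Rcal\,\tau(f+Ef).
\]
The leading terms are $P_2=3v^2-u^2$ and $\bar P_2=3u^2-v^2$, and we have $zv=wP$ and $\bar zu=w\bar P$. Let $S_d$ be the space of forms of degree $d$, and let $T_d\subset S_d$ be the part of degree $d$ of $T^+$ for the model $f=f_2$. In low degrees, $T_d$ has the following bases.
\[
\begin{array}{c|l|l}
d&\text{basis of $T_d$: leading terms of}&\text{relations in }S_d/T_d\\\hline
3&wu,\ wv&wu\equiv wv\equiv0\\
4&zu,\ \bar zv,\ wP,\ w\bar P&wu^2\equiv wv^2\equiv0,\quad u^4\equiv v^4\equiv3w^2\\
5&w^2u,\ w^2v,\ zP,\ z\bar P,\ \bar zP,\ \bar z\bar P&T_5=S_5\\
6&wzu,\ w\bar zv,\ w^2P,\ w^2\bar P,\ \tau(f+Ef)&w^2u^2\equiv w^2v^2\equiv u^6+v^6\equiv0,\quad wu^4\equiv wv^4\equiv3w^3
\end{array}
\]
Moreover $T_d=S_d$ for $d\geq7$. For $d=8$ this holds because $zS_5+\bar zS_5=S_8$, the cubics $uP_2$ and $v\bar P_2$ being coprime. For $d=7$ and $d\ge9$, we have $wS_{d-2}\subset T_d$ by induction. Modulo $w$, the monomial $u^d$ is a multiple of one of $z^ku$, $z^kP$, $z^k\tau f$, and similarly for $v^d$.

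Degree by degree, $G$ therefore brings $f$ to the form
\begin{equation}\label{prenormal}
2\re(u^2+au^3+bu^4)+c_1w^3+c_2\im u^6,\qquad a\in\C,\quad b,c_1,c_2\in\R .
\end{equation}
The table shows that $a$ and $b$ are invariants of $G$, given by
\begin{equation}\label{ab}
a=a_3,\qquad b=\re a_4+\tfrac16\,(\text{coefficient of }u^2v^2).
\end{equation}

\emph{Step 3: degree six.} If $\exp\xi$ fixes the $5$-jet of $f$, then so does $\exp t\xi$ for all integers $t$, hence for all $t$. So $\xi\cdot f$ has order at least $6$, and $\exp\xi$ translates $f_6$ by $(\xi\cdot f)_6$. The only generators of $T^+$ of order at most $6$ missing from the table are $zf^\sharp$, $\bar zf^\sharp$ and $wf^\sharp$. For $f$ as in \eqref{prenormal}, we compute modulo $T_6$ and terms of degree at least $7$:
\[
zf^\sharp\equiv-au^6+8\bar aw^3,\qquad 3zP+z\bar P+8w^2u\equiv24wv^3+2au^6+176\,\bar aw^3 .
\]
The second identity and its conjugate cancel the part of degree $5$ of $wf^\sharp$. Consequently, the possible translations of $(c_1,c_2)$ form the space spanned by
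\[
\big(8\re(\lambda\bar a),\ \im(\lambda a)\big)\quad(\lambda\in\C),\qquad\text{and}\qquad\big(12b-\tfrac{44}3\re a^2,\ 0\big).
\]
This space is $\R^2$ if $\re a^2\neq0$ or $ab\ne0$. It is the line through $(8|a|^2,\im a^2)$ if $a\neq0$ and $\re a^2=b=0$. It is the $c_1$-axis if $a=0$ and $b\neq0$. It is zero if $a=b=0$.

The maps \eqref{linear} send $(a,b,c_1,c_2)$ to $(\lambda a,\lambda^2b,\lambda^{-2}|\lambda|^6c_1,\lambda^4c_2)$ and to $(\bar a,b,c_1,-c_2)$. Dividing $f$ by $2$, we see that the four cases give respectively (a), (b), (c), and (d) or (e), with exactly the stated ranges of parameters. In particular, distinct entries of the list give non-diffeomorphic germs.

\emph{Step 4: smooth equivalence.} By Borel's lemma, every element of $G$ is the Taylor series of an admissible diffeomorphism. By Proposition~\ref{param}, the semi-caustic is thus diffeomorphic to $V(\tilde f)$, where $\tilde f$ differs from its normal form by a flat function. By Step 2, $T$ has finite codimension, and Lemma~\ref{det}(i) removes the flat term.

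\emph{Step 5: realization.} By Proposition~\ref{taylor}, the choice of $\gamma_2,\gamma_3,\gamma_4$ prescribes $f_2$, $a$ and $b$. The coefficients of $z^6$ and $z^5\bar z$ in $\gamma$ then add an arbitrary term $\re(cu^6+c'u^5v)$ to $f_6$, and such terms span the real part of $S_6/T_6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Rotate $z$ so that $a_2=-4\pi i\gamma_2>0$, and divide $f^\pm$ by $a_2$. By \eqref{ab} and Proposition~\ref{taylor}(iii), the invariants of the two halves satisfy
\[
a^+=a^-,\qquad (a^\pm)^2=\frac{225\,i\,a_2}{256\pi}\,I_3,\qquad b^\pm=-\frac{3a_2}{4\pi}\im I_4+C^\pm a_2,
\]
for two universal constants $C^\pm$. We compute these constants on an example.

Take a left-invariant structure with $\gamma_2\neq0$ on a unimodular Lie group, for instance on $SE(2)$. It has an orthonormal frame with $[X_1,X_2]=X_0$, $[X_0,X_1]\in\R X_2$ and $[X_0,X_2]\in\R X_1$, see \cite{ABB}. The automorphisms $(X_1,X_2,X_0)\mapsto(\pm X_1,\mp X_2,-X_0)$ induce local isometries. These are linear in normal coordinates and preserve $\gamma$. As $\gamma_2$ is imaginary, they are the maps $(z,w)\mapsto(\pm i\bar z,-w)$. Hence $\gamma_3=0$, $\im I_4=0$, and $b^-=-b^+$.

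On the other hand, the group inversion $\iota$ maps $\Conj_+$ onto $\Conj_-$, as one sees by reversing a geodesic and translating its endpoint to the identity. So $-\iota$ is tangent to the identity and maps $V(f^+)$ onto $V(f^-)$. By Lemma~\ref{lift} its Taylor series lies in $G$, and $b^-=b^+$. Therefore $C^\pm=0$.

For the entry (a) we have $\tan2\theta=|\im a^2/\re a^2|$ and $\mu/\cos2\theta=b/\re a^2$. Both ratios are invariant under \eqref{linear}, which gives \eqref{moduli}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
By Lemma~\ref{generic} and Theorem~\ref{list}, we may assume (H). By Lemma~\ref{det}(i) and Proposition~\ref{taylor}(i), it suffices to show that $T$ has finite codimension. Lemma~\ref{fibres} deals with the points where $w\neq0$. By conjugation, only the points of $L$ remain.

Define a parameter $s=u+\cdots$ on the slope curve by $\sigma z=-2a_3s^4$. Then \eqref{slope} gives $m=4a_3s^2+2a_4s^3+\cdots$. Write
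\[
m=A_0+A_1s+A_2s^2+A_3s^3,\qquad A_j\in\C[[s^4]],\qquad A_1(0)=0,\quad A_2(0)A_3(0)\ne0 .
\]
The four slopes $m_l=m(i^ls)$ over a small $z\neq0$ are distinct. Consider the following function of their cross-ratio:
\begin{equation}\label{J}
J=\left(\frac{(m_0-m_2)(m_1-m_3)}{2m_0m_2+2m_1m_3-(m_0+m_2)(m_1+m_3)}\right)^2=-\frac{(A_1^2-s^4A_3^2)^2}{4s^4\,(A_2^2-A_1A_3)^2}.
\end{equation}
It is a power series in $z$ with $J(0)=0$ and $J'(0)\neq0$. If $m'$ were a quadratic polynomial in $m$ on the four sheets, the cross-ratio would be stationary at $z$, whereas $J'(z)\neq0$. So $1,m,m^2,m'$ are independent, and $T$ spans $\Ocal_\bx$ by \eqref{span}.
\end{proof}

\begin{cor}[Unimodular Lie groups]
For every left-invariant structure with $\gamma_2\neq0$ on a three-dimensional unimodular Lie group, each semi-caustic is diffeomorphic to the germ $\{x^{2/3}+y^{2/3}=w\}$.
\end{cor}

\begin{proof}
We saw that $a=b=0$, so $(c_1,c_2)$ is an invariant of $G$. The composition of $\iota$ with one of the two isometries preserves each semi-caustic and has linear part $(z,w)\mapsto(\pm i\bar z,w)$. It sends $(c_1,c_2)$ to $(-c_1,-c_2)$. The type is therefore (e), which is linearly equivalent to the image of $(s^3,t^3,s^2+t^2)$.
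\end{proof}

\section{Moduli of the full conjugate locus}

In this section we prove parts (iii) and (iv) of Theorem~\ref{main}. Let $\Gamma_\pm$ be the slope curves of the two halves. A diffeomorphism between full caustics preserves the direction of the $w$-axis, so it maps halves to halves. By Lemma~\ref{lift} it preserves $L\cup\bar L$. It may exchange the two halves, and it may exchange $L$ with $\bar L$. Hence:
\begin{equation}\label{four}
\text{\emph{the diffeomorphism class of the caustic allows at most four $\Gcal$-orbits for the pair $(\Gamma_+,\Gamma_-)$.}}
\end{equation}

\begin{lem}[Normal form of the slope curves]\label{slopes}
Let $\gamma_2\neq0$. An element of $\Gcal$ brings the slope curves to
\[
\Gamma_+:\ z=m^3,\qquad\Gamma_-:\ z=-m^3\big(1+e(m)\big),\qquad e=\sum_{k\geq2}e_km^k .
\]
If $e\ne0$ has order $k_0$, one can further impose $e_{k_0}=1$ and $e_{k_0+3j}=0$ for $j\geq1$. The series $e$ is then an invariant of the orbit, up to multiplication of $m$ by a $k_0$-th root of unity.

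If $k\equiv2,3,4\pmod6$, adding $\kappa$ to $\gamma_{k+2}$ adds a nonzero constant multiple of $\kappa$ to $e_k$ and leaves the previous coefficients unchanged. This remains true for the normalized series when $k>k_0$ and $k\not\equiv k_0\pmod 3$.
\end{lem}

\begin{proof}
By \eqref{slope}, and after rescaling $z$, the curves are graphs $z=\pm Q_\pm(m)$ with $Q_\pm=m^3+\cdots$. Since $a_2$ and $a_3$ are the same for both halves, $Q_+\equiv Q_-$ modulo $m^5$. Let $\tilde m=Q_+^{1/3}=m+\cdots$. The series $1,m,m\tilde m$ form a basis of $\C[[m]]$ over $\C[[Q_+]]$. So on $\Gamma_+$ we can write
\[
\tilde m=B(z)+A(z)m-C(z)m\tilde m .
\]
This defines an element of $\Gcal$ that normalizes $\Gamma_+$. It acts in the same way on both curves modulo $m^3$, so $e=O(m^2)$.

An element of $\Gcal$ preserving $z=m^3$ acts on that curve by $m\mapsto\alpha(z)m$, for some unit $\alpha$. A M\"obius map is determined by its values at three points, so this element is $(z,m)\mapsto(\alpha^3z,\alpha m)$. It preserves $z/m^3$, and replaces $e$ by the series $\tilde e$ with $\tilde e(\alpha(z)m)=e(m)$ on $\Gamma_-$. A constant $\alpha$ normalizes $e_{k_0}$. Taking $\alpha=1+cz^j+\cdots$ changes $e$ by $\pm ck_0m^{k_0+3j}+\cdots$. This proves the existence and uniqueness of the normalized series.

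Now add $\kappa$ to $\gamma_{k+2}$, and apply the transformation that normalized the unperturbed curves. By Proposition~\ref{taylor}(iii) and \eqref{vary}, the new curves are
\[
z=m^3(1+\kappa'm^k+\cdots),\qquad z=-m^3(1+e+\kappa'm^k+\cdots),
\]
with the same $\kappa'$, a nonzero constant multiple of $\kappa$. Write $k+1=3j+l$ with $l\in\{0,1,2\}$. The first curve is renormalized by an element $m\mapsto m+\frac13\kappa'z^jm^l+\cdots$ of $\Gcal$. On the second curve $z^j=(-1)^jm^{3j}+\cdots$, so $e_k$ changes by $(1-(-1)^j)\kappa'$. Finally, $j$ is odd exactly when $k\equiv2,3,4\pmod6$.
\end{proof}

\begin{Def}[Cross-ratio series]\label{defe}
Suppose that $\gamma_2\neq0$ and $e_2\neq0$. The \emph{cross-ratio series} is the normalized series $e=m^2+e_3m^3+e_4m^4+\cdots$ of Lemma~\ref{slopes}. It is defined up to $m\mapsto-m$, and we make the same choice of sign for structures with the same $4$-jet. Condition \textup{(R)} requires that $e_2\neq0$ and that the normalized series satisfies
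\[
24e_4-27e_3^2\neq26 .
\]
\end{Def}

The coefficient $e_k$ depends only on $\gamma_2,\dots,\gamma_{k+2}$. By Lemma~\ref{slopes}, condition (R) excludes one value of $\gamma_4$ for given $\gamma_2,\gamma_3$, and then one value of $\gamma_6$ for given $\gamma_2,\dots,\gamma_5$.

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Suppose first that $\gamma_2\neq0$. Changing one coefficient $\gamma_d$ with $d>N$ if necessary, we may assume that $e\ne0$. There are infinitely many $k>\max(k_0,N)$ with $k\equiv2,3,4\pmod6$ and $k\not\equiv k_0\pmod3$. By Lemma~\ref{slopes}, the corresponding normalized coefficients $e_k$ can be given arbitrary values, by choosing the $\gamma_{k+2}$ one after the other. Borel's lemma provides a smooth structure for each sequence of values. By \eqref{four}, at most $4k_0$ of these structures have diffeomorphic caustics.

Suppose now that (H) holds, and let $J_\pm(z)$ be the series \eqref{J} of the two halves. Since $a_3$ and $a_4$ are common to both, $J_-'(0)=-J_+'(0)\neq0$. An element of $\Gcal$ changes $J_+$ and $J_-$ by the same substitution in $z$. So $J_-\circ J_+^{-1}$ is an invariant of the orbit.

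Add $\kappa$ to $\gamma_{4j+4}$, with $j\ge1$. By \eqref{vary}, this adds to $A_3$ a nonzero constant multiple of $\kappa s^{4j}$, the same for both halves. All other changes in $A_0,\dots,A_3$ are $O(s^{4j+4})$. By \eqref{J}, the series $J_\pm$ is multiplied by
\[
1+\kappa'(\pm z)^j+O(z^{j+1}),
\]
where $\kappa'$ is a nonzero constant multiple of $\kappa$. For odd $j$, the coefficient of order $j+1$ of $J_-\circ J_+^{-1}$ thus changes by a nonzero constant multiple of $\kappa$, and the previous ones do not change. We prescribe these coefficients for all large odd $j$, and conclude as before.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iv)]
Primes on $f$, $e$, $\Gamma$ and $\Conj$ refer here to a second structure with the same $N$-jet. The series $e'$ agrees with $e$ up to an order that tends to infinity with $N$. If the caustics are diffeomorphic, then by \eqref{four} the series $e'$ belongs to a finite set that depends only on the first structure. So $e'=e$ if $N$ is large.

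For the converse, we first show that $T+\tau T$ has finite codimension for the pair $(f^+,f^-)$. By Lemma~\ref{fibres} and \eqref{span}, we must prove that $1,m,m^2,m^3,m',mm'$ are independent on the six sheets over a small $z\ne0$. We use the coordinates of Lemma~\ref{slopes} and put $Y=3zm'-m$. A linear relation can be written $\ell(m)Y=\Pi(m)$, with $\deg\ell\leq1$ and $\deg\Pi\leq3$. On the three upper sheets $Y=0$, so $\Pi=c\,(m^3-z)$. On the three lower sheets we then have $\ell(m)=c\,\rho(m)$, where
\[
\rho=\frac{m^3-z}{Y}=-\frac{m\,(2+e)\,(3+3e+m\,\partial_me)}{\partial_me}
=-3+\tfrac92e_3m+\tfrac14\big(24e_4-27e_3^2-26\big)m^2+\cdots .
\]
By (R), the second divided difference of $\rho$ at three distinct small points is nonzero. Hence $c=0$ and $\ell=0$, as required.

Suppose now that $e'=e$. The normalizations in Lemma~\ref{slopes} are constructed order by order. So $(\Gamma'_+,\Gamma'_-)$ is sent to $(\Gamma_+,\Gamma_-)$ by an element $(\zeta,A,B,C)$ of $\Gcal$ that is tangent to the identity to an order tending to infinity with $N$. This element is induced by the real formal map
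\[
(z,w)\mapsto\Big(\zeta(z)+\big(\overline{A(z)}-1\big)z+\overline{B(z)}\,w,\ \ w+2\re\big(C(z)\bar z\big)\Big).
\]
Let $\Phi$ be an admissible diffeomorphism with this Taylor series. By Proposition~\ref{param}, $\Phi(\Conj'_\pm)=\pm V(\tilde f^\pm)$, where $\tilde f^\pm$ agrees with $f^\pm$ to high order and has the same slope curve.

The slope curve determines the series $f(u,0)$, because $u^2=-\sigma\,dz/dm$ and $2f(u,0)=um+\sigma z/u$, the sign of $u$ being fixed by $a_2$. So the Taylor series of $\tilde f^\pm-f^\pm$ is divisible by $v$. Being real, it is divisible by $uv$. Flat functions are also divisible by $|u|^2$. Hence $(\tilde f^\pm-f^\pm)/|u|^2$ is smooth and vanishes to high order, and Lemma~\ref{det}(ii) concludes the proof.
\end{proof}

\end{document}
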